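\documentclass[twocolumn]{autart}
\usepackage{savesym} \savesymbol{AND}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage{algpseudocode,algorithm}

\newtheorem{rmk}{Remark}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}

\newcommand\F{\mathbb{F}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\ans{\mathtt{ans}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\hash}{hash}
\DeclareMathOperator{\bit}{bit}

\begin{document}
\begin{frontmatter}

\title{Time-Invariant Linear Model Predictive Control at Finite Precision: PSPACE-Completeness and Tight Conditional Bounds in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how the worst case cost of linear model predictive control depends on the horizon $N$ when the plant, cost and constraints are time invariant and the solver stops at a finite tolerance. We encode $T$ steps of any computation with $O(\log T)$ bits of memory in a stable, strictly feasible, constrained linear quadratic problem. The horizon is $T^{2+\delta}$, and the numbers of states, inputs and constraints are polylogarithmic. The first input of every trajectory that is feasible to within $1/\mathrm{poly}(N)$ reveals the result. It follows that approximate feasibility is PSPACE-complete when the horizon is infinite or written in binary. Under the strong exponential time hypothesis, work linear in $N$ is essentially optimal. If iterating a function is inherently sequential, then the $\sqrt N$ Newton steps of interior point methods are essentially optimal as well.
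\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear Model Predictive Control (MPC) computes each input by solving a quadratic program (QP) over a horizon of $N$ steps. Long horizons enlarge the region of attraction and recover the constrained linear quadratic regulator \cite{SR}, so solvers are judged largely by how they scale with $N$. In the standard, time-invariant case the whole QP is described by a few small matrices and the number $N$. Without inequality constraints it can be solved by doubling, in $O(\log N)$ matrix operations \cite{An}. This paper asks what the constraints cost.

Interior Point (IP) methods solve each Newton system in time $O(N)$ by a Riccati recursion \cite{RWR}, and need about $\sqrt N$ such systems \cite{MA}. The semismooth method FBstab of Liao-McPherson and Kolmanovsky \cite{FB} uses the same kind of recursion, accepts any warmstart, and detects infeasibility. Its measured run time is linear in $N$, which suggests an iteration count that does not grow with the horizon. Each Newton system can moreover be solved in parallel time $O(\log N)$ \cite{NA,SP}. A horizon-independent iteration bound, for any method of this kind, would therefore make the parallel cost of MPC almost independent of $N$. Sensitivity does decay along the horizon under uniform regularity conditions \cite{SAZ}, but these are conditions of the sort that FBstab was designed to do without.

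Dong, Lee and Ye \cite{DLY} solve linear programs of small treewidth, including those with MPC structure, in nearly linear time. They still use about $\sqrt N$ iterations, and they discuss, without resolving it, whether a number polynomial in the treewidth could suffice \cite[Section 1.2.3]{DLY}. Parallel algorithms are known whose cost is doubly exponential in the treedepth \cite{CE}.

Earlier negative results do not settle these questions. Some concern a particular method \cite{ABGJ}. Others use the classical encoding of circuits by linear inequalities \cite{DLR,GHR}. Imposing that encoding at every step makes \emph{exact} MPC simulate any computation, but errors can double at each step. The tolerance must then be $2^{-\Omega(N)}$, which says nothing against a bound polynomial in $\log(1/\eps)$. The EXPTIME-completeness of value iteration with a binary horizon \cite{BK} also concerns exact values.

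In this paper we give an encoding whose errors grow only polynomially, although the state has polylogarithmic dimension. The contributions are as follows:
(i) We simulate $T$ steps of a small-memory computation by a time-invariant MPC problem with horizon $T^{2+\delta}$ and tolerance $1/\mathrm{poly}(T)$ (Theorem~\ref{thm:main}).
(ii) We prove that approximate feasibility with a binary or infinite horizon is PSPACE-complete, and that approximating the infinite horizon control law is PSPACE-hard (Theorem~\ref{thm:pspace}).
(iii) Under stated hypotheses, we show that $N^{1-\delta}$ work and $N^{1/2-\delta}$ Newton steps do not suffice (Theorem~\ref{thm:scaling}). Both exponents match known algorithms.
(iv) If the constraint bounds may vary in time, we rule out polylogarithmic iteration counts assuming only $\mathrm{SC}\not\subseteq\mathrm{NC}$. This gives a conditional negative answer to the question in \cite{DLY}.

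Items (i) and (ii) are unconditional. The hard instances have identity weights, a stable plant, the origin in the interior of the constraints, and a strictly feasible trajectory.

\section{Problem Setting and Mathematical Preliminaries}

We consider problems of the form
\begin{subequations}\label{eq:mpc}
\begin{align}
\underset{x,u}{\mathrm{min.}}\quad &\sum_{i<N}\|x_i\|^2+\|u_i\|^2,\\
\mathrm{s.t.}\quad &x_0=\xi,\quad x_{i+1}=Ax_i+Bu_i,\\
&Ex_i+Lu_i\le b,\quad 0\le i<N,
\end{align}
\end{subequations}
with rational data and $N\le\infty$. The number of states, inputs and inequalities of one stage, added together, is denoted by $d$. An \emph{$\eps$-trajectory} violates each scalar constraint by at most $\eps$. A primal-dual point whose natural residual is at most $\eps$, which is the stopping test in \cite{FB}, provides an $\eps$-trajectory.

The problem \textsc{Feas} receives the data, $\eps$, and $N$ (in binary, or $\infty$). It asks us to distinguish the case where a feasible trajectory with entries in $[-1,1]$ exists from the case where no $\eps$-trajectory exists. Logarithms are to base two.

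\subsection{Computations and Hypotheses}

A \emph{gate} acts on $a\in\{0,1\}^n$. It either does nothing or replaces one bit by the NAND of two bits. We identify a list of gates with its composition $f$, and write $\bit(a)$ for the first bit of $a$. The following hypotheses are used only in Section~\ref{ss:scaling}.

\textbf{(H1)} The strong exponential time hypothesis \cite{IP}: there is no $\delta>0$ such that, for every fixed clause width, satisfiability in $\nu$ variables is decidable in time $O(2^{(1-\delta)\nu})$.

\textbf{(H2)} Iteration is sequential: for all $c,\delta>0$ there is a $K$ such that no algorithm with $T^c$ processors and parallel time $T^{1-\delta}$ computes $\bit(f^T(a))$ for all $a$ and all lists $f$ of at most $(\log T)^K$ gates on at most $K\log T$ bits.

\textbf{(H3)} $\mathrm{SC}\not\subseteq\mathrm{NC}$. Here SC is simultaneous polynomial time and polylogarithmic space, and NC is polylogarithmic parallel time with polynomially many processors \cite{GHR}.

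Hypothesis (H2) is a worst case form of the assumption that hash chains cannot be shortcut, which holds for a random function \cite{CP}.

\subsection{Linear Register Programs}

A \emph{program} is a sequence of instructions acting on a real vector $z$. An instruction \emph{writes} some entries of $z$ and leaves the others unchanged. It also imposes homogeneous linear inequalities $\omega(z,z^+)\le0$ on the old and new contents. These need not determine $z^+$, and an equation counts as two inequalities. A sequence $z_0,z_1,\dots$ is an \emph{$\eps$-run} if unwritten entries are unchanged and every imposed inequality holds with $\eps$ in place of $0$. It is \emph{exact} if $\eps=0$.

All inequalities are drawn from one list $\mathcal W$, and are scaled by powers of two so that their coefficients have $1$-norm at most one. The list includes $\pm(z_j^+-z_j)/2\le0$, which we regard as imposed whenever $z_j$ is not written. A \emph{schedule} is a circuit of two-input NANDs that maps the binary digits of $i$ to the indicator vector of the inequalities imposed by instruction $i$.

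A program whose length $N_0$ is a power of two is \emph{succinct} if two conditions hold. First, the dimension of $z$, the size of $\mathcal W$ and the size of a given schedule are $(\log N_0)^{O(1)}$. Second, the depth of the schedule and the bit length of the coefficients are $O(\log N_0)$.

\subsection{Codes and Records}

Fix an integer $K\ge1$ and $\delta\in(0,1)$. We will simulate at most $T$ gates on $n$ bits in one of two regimes:
\begin{equation}\label{eq:regimes}
\begin{aligned}
&\text{(A)}\quad n\le K\log T,&& v=1;\\
&\text{(B)}\quad n\le(\log T)^K,&& v=K+1.
\end{aligned}
\end{equation}
Choose an integer $p\ge4$ so large that
\begin{equation}\label{eq:p}
\frac{(v+1)p+1}{p-3}+\frac1p<v+1+\delta,
\end{equation}
and define the constants
\[
\kappa=Kp,\quad r=p\kappa,\quad m=4r,\quad R=4m.
\]
Throughout, $T$ is sufficiently large and implied constants depend only on $K$ and $\delta$. Let $q$ be the least power of two with $q\ge(\log T)^p$, and set
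\[
k=\Big\lfloor\frac{\log T}{p\log q}\Big\rfloor,\quad
\eta=\frac{k}{q-1},\quad G=q^{r-2\kappa-1}.
\]
Then $q^k\le T^{1/p}$ and $\eta\le q^{1/p-1}$. Put $\eta_1=4mr\eta^m$ and $\eta_2=\eta^{r-\kappa}$. Since $\eta^m\le(qG)^{-2}$ and $\eta_2\le(qG)^{-1}$, we have
\begin{equation}\label{eq:small}
3\big((G+1)\eta_1+\eta_2\big)\le 1/G.
\end{equation}

\emph{The code.} Let $\F$ be the field with $q$ elements, let $\Omega=\F^v$, and fix $H\subset\F$ with $|H|=\lfloor k/v\rfloor+1$. A table $H^v\to\F^\kappa$ holds $\kappa|H|^v\log q\ge n$ bits in both regimes. We store $a\in\{0,1\}^n$ in such a table and identify $a$ with its interpolant $a:\Omega\to\F^\kappa$, which has total degree at most $k$.

A gate $g$ changes one table entry by an amount determined by three table entries. The interpolant changes by that amount times a fixed Lagrange polynomial. Hence there are points $t_1,t_2,t_3$ and functions $\Phi_t$, depending only on $g$, with
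\begin{equation}\label{eq:gate}
g(a)(t)=\Phi_t\big(a(t),a(t_1),a(t_2),a(t_3)\big),\quad t\in\Omega.
\end{equation}

Fix $\mathcal Y\subset\F$ with $|\mathcal Y|=r$. For any $X:\Omega\to\F^\kappa$ and $y\in\mathcal Y$ let
\[
X_y(t)=\sum_{i=0}^{\kappa-1}y^iX(t)_i .
\]
If $X(t)\ne a(t)$, then $X_y(t)\neq a_y(t)$ for at least $r-\kappa$ values of $y$. A \emph{seed} is an element $\sigma$ of $\Sigma=\Omega^{\mathcal Y}$, and
\[
\hash_\sigma(X)=\big(X_y(\sigma_y)\big)_{y\in\mathcal Y}\in\F^r .
\]
Partition $\Sigma$ into sets $\Sigma_1,\dots,\Sigma_G$ of equal size.

\emph{Records.} Consider triples $(X,Y,Z)$ of arbitrary maps $\Omega\to\F^\kappa$. Their \emph{entries} are the vectors $X(t),Y(t),Z(t)$. A \emph{cylinder} is the indicator function that at most $R$ given entries take given values. A \emph{record} $\pi$ is a linear functional on the span of the cylinders.

The cylinders that prescribe only nonzero values form a basis of this span, and we store $\pi$ by its $q^{O(1)}$ values on that basis. The evaluation functional $\ev(a,a',a'')$ then has coordinates in $\{0,1\}$. We write $\pi\ge0$ if $\pi(\phi)\ge0$ for all cylinders $\phi$. We say that $\pi$ \emph{respects} a relation among entries if $\pi(\phi)=0$ for each cylinder that gives those entries values violating it. These conditions consist of $q^{O(1)}$ inequalities with integer coefficients of size $q^{O(1)}$.

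\begin{lmm}\label{lem:local}
Suppose an $\eps$-run requires that $\pi\ge0$ and that $\pi$ respect certain relations. Let $\phi$ depend on a set $U$ of at most $R$ entries, with $|\phi|\le q^{O(1)}$. If $\phi\ge0$ whenever the relations involving only entries of $U$ hold, then $\pi(\phi)\ge-q^{O(1)}\eps$.
\end{lmm}
\begin{pf*}{Proof.}
Expand $\phi$ in the at most $q^{\kappa R}$ cylinders that fix $U$. A cylinder with a negative coefficient violates one of the relations.
\end{pf*}

We measure agreement with a state $a$ by
\[
\rho_a(X)=\Big(\avg_{t\in\Omega}\one[X(t)=a(t)]\Big)^m,\qquad \bar\rho_a=1-\rho_a .
\]
Thus $\rho_a(X)$ is the average, over $m$ independent probe points, of the indicator that $X$ and $a$ agree at all of them. When an expression contains such factors, we apply Lemma~\ref{lem:local} to each choice of probes for $X$, $Y$ and $Z$, and then average. The symbols $\lesssim$ and $\approx$ allow an additive error $q^{k+O(1)}\eps$. This error is at most $T\eps$.

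\section{The Stabilized Simulation}

A record may be pictured as a probability distribution on triples: the state $X$ at the start of a list of gates, the current state $Y$, and the next state $Z$. Errors grow when wrong mass is mixed with correct mass, because the constraints see only the mixture. We therefore sort the mass by a hash of $X$ and process each hash value separately. Wrong mass then rarely meets correct mass.

The list is cut into $G$ blocks, and each block uses its own seeds. In regime (A) there are about $G$ seeds and $G$ hash values in all, so $G$ blocks cost about $G^2$ recursive calls. The calls run one after another, and only one record per level is stored. This is why the state is small.

The program is given in Algorithms~\ref{alg:main}--\ref{alg:line}. The gate list $f$ is padded with idle gates to length $G^h$, where $h=\lceil\log_GT\rceil$. The registers are a scalar $\ans$ and records $\Pi_{\rm in},\Pi_0,\dots,\Pi_h,S$. Initially $\Pi_{\rm in}=\ev(a,a,a)$ and everything else is zero. Each \textbf{write} or \textbf{require} is one instruction, and the latter writes nothing. Equations involving $\phi$ are imposed for all cylinders $\phi$ in the indicated arguments.

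\begin{algorithm}[h]
\caption{The simulation}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{write} $\ans$, with no constraint
\State \Call{Generate}{$h,f$}
\State \textbf{require} $\Pi_h(\phi(X))=\Pi_{\rm in}(\phi(X))$ and $\ans=\Pi_h(\bit(Z))$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Generate a record for $G^\ell$ gates}\label{alg:gen}
\begin{algorithmic}[1]
\Procedure{Generate}{$\ell,f$}
\If{$\ell=0$}
\State \textbf{write} $\Pi_0^+\ge0$ respecting, for all $t$, $Z(t)=\Phi_t(X(t),X(t_1),X(t_2),X(t_3))$
\State \Call{LineTest}{$\Pi_0$}; \Return
\EndIf
\State Cut $f$ into equal blocks $f_1,\dots,f_G$
\For{$j=1,\dots,G$}
\If{$j=1$}
\State \textbf{write} $\Pi_\ell^+\ge0$ respecting, for all $t$, $Y(t)=X(t)$
\State \Call{LineTest}{$\Pi_\ell$}
\Else
\State \textbf{write} $\Pi_\ell^+\ge0$ with $\Pi_\ell^+(\phi(X,Y))=\Pi_\ell(\phi(X,Z))$\label{line:advance}
\EndIf
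\For{$\sigma\in\Sigma_j$ and $\beta\in\F^r$}
\State \Call{Generate}{$\ell-1,f_j$}
\State \textbf{require} \eqref{eq:match}
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Test $X$ along lines}\label{alg:line}
\begin{algorithmic}[1]
\Procedure{LineTest}{$\Pi$}
\For{$y\in\mathcal Y$ and $t,t'\in\Omega$}
\State \textbf{write} $S^+=\Pi$
\For{$P\in\F[\alpha]$ with $\deg P\le k$}
\State \textbf{write} $S^+$ so that $S-S^+\ge0$ respects $X_y(t+\alpha t')=P(\alpha)$ for all $\alpha\in\F$
\EndFor
\State \textbf{require} $S=0$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $\bit(Z)$ reads the first stored bit from the entry $Z(t_*)$ that holds it. The condition after each recursive call is
\begin{multline}\label{eq:match}
\Pi_{\ell-1}\big(\phi(X,Z)\big)\\=\Pi_\ell\big(\one[\hash_\sigma(X)=\beta]\,\phi(Y,Z)\big),
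\end{multline}
for all cylinders $\phi$ on at most $2m$ entries.

\begin{rmk}
Records are Sherali--Adams functionals \cite{SA}, and the line test is a disjunctive formulation \cite{Ba} of self-correction along lines \cite{GL}. Locating a faulty step through low degree encodings of intermediate states is an idea from refereed games \cite{FK}. The clock below uses the folding of Ben-Tal and Nemirovski \cite{BN} and a form of the sawtooth identity for the square \cite{Ya}.
\end{rmk}

\subsection{Outer Recursion}

\begin{prp}\label{prp:program}
After inserting idle instructions, Algorithm~\ref{alg:main} has the following properties:
\begin{enumerate}[(i)]
\item Its length $N_0$ is a power of two, and $T\le N_0\le T^{v+1+\delta}$.
\item The dimension of $z$ and the size of $\mathcal W$ are $(\log T)^{O(1)}$. Instruction $i$ can be found in time $(\log T)^{O(1)}$ by reading at most one gate.
\item It is succinct if $f$ consists of repetitions of a list of $(\log T)^{O(1)}$ gates whose length is a power of two.
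\item For every $a$ it has an exact run with values in $\{0,1\}$ and $\ans=\bit(f(a))$.
\end{enumerate}
\end{prp}
\begin{pf*}{Proof.}
(i): The body of \textsc{Generate} is a sequence of at most $J=q^{(v+1)r+1}$ items. Each item is a recursive call, a line test or a single instruction. An instruction of a line test is named by $y,t,t'$, one of three phases, and the coefficients of $P$. It can thus be indexed by a counter with $q^{k+2v+3}$ values.

Write $i$ as a top digit with four values, for the items of Algorithm~\ref{alg:main}, followed by $h+1$ digits in base $J$ and the counter. Find the first digit that does not name a call. If the later base $J$ digits are all zero, execute the instruction of that item named by the counter. In all other cases, and for unused values, do nothing. This executes the program in order, and
\[
N_0=4J^{h+1}q^{k+2v+3}.
\]
We have $G\le J\le G^{((v+1)p+1)/(p-3)}$, $T\le G^h\le GT$ and $q^k\le T^{1/p}$. The bounds follow from \eqref{eq:p}.

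(ii): There are $h+3$ records. Each inequality is specified by its level, a cylinder, and $O(\log q)$ further bits. The polynomial $P$ and the gate only determine which cylinders must vanish. The index of the gate has as its base $G$ digits the values $j-1$ at the different levels.

(iii): A function of $O(\log q)$ bits has a circuit of size $q^{O(1)}$ and depth $O(\log q)$. This covers the decoding of a digit, a field operation, and the lookup in the repeated list. Horner's rule gives all values $P(\alpha)$ in depth $O(k\log q)=O(\log T)$. Finding the first digit that is not a call, and comparing the gate index with the unpadded length, take polylogarithmic size and depth $O(\log T)$.

(iv): Every call has an exact run that writes only zeros. We show by induction that for each $a$ it also has one ending with $\Pi_\ell=\ev(a,\cdot,f(a))$. For $\ell=0$ this follows from \eqref{eq:gate}. Otherwise let $a_0=a$ and $a_j=f_j(a_{j-1})$, and write $\ev(a,a_{j-1},a_j)$ in block $j$. Use the run for $a_{j-1}$ in the calls with $\beta=\hash_\sigma(a)$, and the zero run in the others. In a line test, subtract all of $S$ at the polynomial $\alpha\mapsto a_y(t+\alpha t')$.
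\end{pf*}

\subsection{Inner Line Test}

The line test ensures that mass which is wrong somewhere is wrong almost everywhere.

\begin{prp}\label{prp:line}
In an $\eps$-run, let $\pi$ be a record passed to \textsc{LineTest}. Fix any state $a$ and let $e=\pi(\bar\rho_a(X))$. Then:
\begin{enumerate}[(i)]
\item For each $U\subset\Omega$ with $|U|\le2m$,
\[
\pi\big(\rho_a(X)\,\one[X|_U\ne a|_U]\big)\lesssim\eta_1e .
\]
\item With $I_\sigma=\one[\hash_\sigma(X)=\hash_\sigma(a)]$,
\[
\avg_{\sigma\in\Sigma}\pi\big(\bar\rho_a(X)\,I_\sigma\big)\lesssim\eta_2e .
\]
\end{enumerate}
\end{prp}
\begin{pf*}{Proof.}
Let $W_y(t)=\one[X_y(t)\ne a_y(t)]$. We first show that, for any $\psi$ with values in $[0,1]$ depending on at most $R-2$ entries,
\begin{equation}\label{eq:fresh}
\avg_{t''\in\Omega}\pi\big(\psi W_y(t)(1-W_y(t''))\big)\lesssim\eta\,\pi\big(\psi W_y(t)\big).
\end{equation}
Fix $t'$, and let $\pi_P$ be the difference $S-S^+$ at the polynomial $P$. The sum $\sum_P\pi_P$ agrees with $\pi$ to within $q^{O(1)}\eps$. Put $P_*(\alpha)=a_y(t+\alpha t')$ and
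\[
c_P=\one[P(0)\ne P_*(0)]\,\pi_P(\psi).
\]
By Lemma~\ref{lem:local}, up to errors $q^{O(1)}\eps$, we have $c_P\ge0$, $\pi_P(\psi W_y(t))=c_P$, and
\[
\pi_P\big(\psi W_y(t)(1-W_y(t+\alpha t'))\big)=c_P\one[P(\alpha)=P_*(\alpha)].
\]
If $P(0)\ne P_*(0)$, the two polynomials agree on at most a fraction $\eta$ of the nonzero $\alpha$. Average over nonzero $\alpha$, sum over the $q^{k+1}$ polynomials, and average over $t'$. Since $t+\alpha t'$ is then uniform, \eqref{eq:fresh} follows.

(i): Agreement of $X$ with $a$ at a probe implies that $W_y$ vanishes there. Applying \eqref{eq:fresh} to each of the $m$ probes in turn gives
\begin{align*}
\pi(W_y(t)\rho_a(X))&\lesssim\eta^m\pi(W_y(t))\\
&\lesssim\eta^m\big(\pi(W_y(t)\rho_a(X))+e\big).
\end{align*}
Hence $\pi(W_y(t)\rho_a(X))\lesssim2\eta^me$. Now use $\one[X|_U\ne a|_U]\le\sum_{t\in U}\sum_yW_y(t)$.

(ii): Fix the $m$ probes. The indicator of a disagreement there is a sum of disjoint cylinders $\phi$. Each of these fixes some $X(t)$ to a value other than $a(t)$. So there is a set $\mathcal Y'$ of $r-\kappa$ indices with $\phi=\phi W_y(t)$ for $y\in\mathcal Y'$. Also
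\[
I_\sigma\le\prod_{y\in\mathcal Y'}\big(1-W_y(\sigma_y)\big).
\]
The $\sigma_y$ are independent and uniform, so $r-\kappa$ applications of \eqref{eq:fresh} give $\avg_\sigma\pi(\phi I_\sigma)\lesssim\eta_2\pi(\phi)$. Sum over $\phi$ and average over the probes.
\end{pf*}

\subsection{The Clock}

A time-invariant system has to work out which instruction is due. It does so from a point that moves along a parabola.

Let $N_1=2^\nu$ and $c_j=2^{-j-2}$ for $0\le j<\nu$. For $0\le i<N_1$, let $s_0,\dots,s_{\nu-1}$ be the binary digits of $i$, most significant first, with $0$ written as $-1$. Put $s_{-1}=1$. Then
\begin{equation}\label{eq:tau}
\tau_i:=\frac{i-(N_1-1)/2}{N_1}=\sum_js_jc_j .
\end{equation}
The \emph{Gray code} of $i$ consists of the bits $\one[s_{j-1}=s_j]$. The linear system
\begin{equation}\label{eq:clock}
\begin{gathered}
\mu^+=\mu,\qquad\tau^+=\tau+\mu/N_1,\\
\chi^+=\chi+2\tau/N_1+\mu/N_1^2
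\end{gathered}
\end{equation}
has the solution $(1,\tau_i,\tau_i^2)$. Introduce variables $\gamma_j,\zeta_j,\zeta_j^\pm$, bounded in absolute value by $\m u$ where $\m u=\mu$, and impose
\begin{subequations}\label{eq:fold}
\begin{gather}
\gamma_j\ge0,\quad\zeta_j^+\ge\frac{\gamma_j}{2N_1},\quad\zeta_j^-\ge\frac{\mu-\gamma_j}{2N_1},\label{eq:fold1}\\
\zeta_j=\zeta_j^+-\zeta_j^-,\quad\zeta_{j+1}+c_j\mu=\zeta_j^++\zeta_j^-,\label{eq:fold2}\\
\zeta_0=\tau,\quad\zeta_\nu=0,\quad\sum_j(2c_j\zeta_{j+1}+c_j^2\mu)\le\chi.\label{eq:fold3}
\end{gather}
\end{subequations}

\begin{lmm}\label{lem:clock}
At $(\mu,\tau,\chi)=(1,\tau_i,\tau_i^2)$, \eqref{eq:fold} has a solution in which $\gamma$ is the Gray code of $i$. Conversely, let $N_1$ be large and $\eps\le N_1^{-3}$. If $(\mu,\tau,\chi)$ is within $\eps$ of this point and the constraints hold within $\eps$, then $\gamma$ is within $O(\nu N_1^2\eps)$ of the Gray code of $i$.
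\end{lmm}
\begin{pf*}{Proof.}
Take $\zeta_j=s_{j-1}\sum_{l\ge j}s_lc_l$, and let $\zeta_j^\pm$ be its positive and negative parts. Its sign is $s_{j-1}s_j$, and $|\zeta_j|=\zeta_{j+1}+c_j\ge1/(2N_1)$. The sum in \eqref{eq:fold3} telescopes to $\tau_i^2$. This proves the first claim.

For the converse, \eqref{eq:fold2} gives
\[
2c_j\zeta_{j+1}+c_j^2=\zeta_j^2-\zeta_{j+1}^2+4\zeta_j^+\zeta_j^-+O(\eps).
\]
By \eqref{eq:fold3}, $\sum_j\zeta_j^+\zeta_j^-\le O(\nu\eps)$. By \eqref{eq:fold1}, each term is at least $\gamma_j(1-\gamma_j)/(4N_1^2)-O(\eps)$, and so at least $-O(\eps)$. Each term is therefore $O(\nu\eps)$, and $\gamma_j$ lies within $O(\nu N_1^2\eps)$ of a bit $\hat\gamma_j$.

If $\hat\gamma_j=1$, then $\zeta_j^+\ge1/(4N_1)$ and hence $\zeta_j^-=O(\nu N_1\eps)$. The case $\hat\gamma_j=0$ is symmetric. Thus
\[
\zeta_j=(2\hat\gamma_j-1)(\zeta_{j+1}+c_j)+O(\nu N_1\eps).
\]
It follows that $\tau$ is within $O(\nu^2N_1\eps)$ of $\tau_{i'}$, where $i'$ has Gray code $\hat\gamma$. The values \eqref{eq:tau} are $1/N_1$ apart, so $i'=i$.
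\end{pf*}

\section{Error Analysis}

We first show that the recursion keeps errors under control, and then turn the program into an MPC problem.

\begin{thm}[Stability of the recursion]\label{thm:stable}
Let $\pi$ be the final content of $\Pi_\ell$ in an $\eps$-run of \textsc{Generate}$(\ell,f)$. For every state $a$,
\begin{equation}\label{eq:leak}
\pi\big(\rho_a(X)\bar\rho_{f(a)}(Z)\big)\le\frac1G\,\pi\big(\bar\rho_a(X)\big)+\Lambda_\ell\,\eps,
\end{equation}
where $\Lambda_\ell=(4G)^\ell T$. Consequently, every $T^{-3}$-run of Algorithm~\ref{alg:main} has $|\ans-\bit(f(a))|\le1/4$.
\end{thm}
\begin{pf*}{Proof.}
Let $\ell=0$, and fix the $m$ probes for $Z$. By \eqref{eq:gate} and the relations that $\pi$ respects, $Z$ can disagree with $f(a)$ there only if $X$ disagrees with $a$ at these probes or at $t_1,t_2,t_3$. This involves at most $3m+3\le R$ entries. Lemma~\ref{lem:local} and Proposition~\ref{prp:line}(i) show that the left side of \eqref{eq:leak} is $\lesssim\eta_1\pi(\bar\rho_a(X))$, which suffices.

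Let $\ell\ge1$. Put $a_0=a$ and $a_j=f_j(a_{j-1})$, and let $\pi_j$ be the content of $\Pi_\ell$ during block $j$. Define
\[
e=\pi_1(\bar\rho_a(X)),\qquad w_j=\pi_j\big(\rho_a(X)\bar\rho_{a_j}(Z)\big),
\]
and $w_0=\pi_1(\rho_a(X)\bar\rho_a(Y))$. Since $\pi_1$ respects $Y=X$, the argument for $\ell=0$ gives $w_0\lesssim\eta_1e$. By Line~\ref{line:advance} of Algorithm~\ref{alg:gen}, $\pi_j\approx\pi_1$ on cylinders in $X$, and
\[
\pi_j\big(\rho_a(X)\bar\rho_{a_{j-1}}(Y)\big)\approx w_{j-1}.
\]

Fix $j$ and $\sigma\in\Sigma_j$. Abbreviate $\rho=\rho_a(X)$, $\mathsf y=\bar\rho_{a_{j-1}}(Y)$ and $\mathsf z=\bar\rho_{a_j}(Z)$. Apply the induction hypothesis, at the state $a_{j-1}$, to the call with $\beta=\hash_\sigma(a)$. Through \eqref{eq:match} it reads
\begin{equation}\label{eq:child}
\pi_j\big(I_\sigma(1-\mathsf y)\mathsf z\big)\lesssim\frac1G\pi_j(I_\sigma\mathsf y)+\Lambda_{\ell-1}\eps .
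\end{equation}
Once the probes are fixed, $\rho,\mathsf y,\mathsf z,I_\sigma$ are Boolean functions of at most $3m+r\le R$ entries in all. They satisfy
\begin{align*}
\rho\,\mathsf z&\le\rho\,\mathsf y+I_\sigma(1-\mathsf y)\mathsf z+\rho(1-I_\sigma),\\
I_\sigma\mathsf y&\le\rho\,\mathsf y+(1-\rho)I_\sigma .
\end{align*}
A hash reads at most $r$ entries, so Proposition~\ref{prp:line}(i) gives $\pi_1(\rho(1-I_\sigma))\lesssim\eta_1e$. Combining these inequalities with \eqref{eq:child} and averaging over $\Sigma_j$ yields
\begin{multline*}
w_j\lesssim\Big(1+\frac1G\Big)w_{j-1}+\frac1G\avg_{\sigma\in\Sigma_j}\pi_1\big((1-\rho)I_\sigma\big)\\+\eta_1e+\Lambda_{\ell-1}\eps .
\end{multline*}
Every term here is $\gtrsim0$, and $(1+1/G)^G\le3$. The sets $\Sigma_j$ partition $\Sigma$ evenly, so the second terms add up to the average in Proposition~\ref{prp:line}(ii). Therefore
\[
w_G\lesssim3\big((G+1)\eta_1+\eta_2\big)e+3G\Lambda_{\ell-1}\eps .
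\]
The hidden error does not depend on $\ell$ and is at most $T\eps$. Now \eqref{eq:small} gives \eqref{eq:leak}.

Finally, let $\pi$ be the last content of $\Pi_h$. The last instruction of Algorithm~\ref{alg:main} gives $\pi(1)\approx1$ and $\pi(\bar\rho_a(X))\approx0$. By \eqref{eq:leak}, $\pi(\bar\rho_{f(a)}(Z))\lesssim\Lambda_h\eps$. A single probe equals $t_*$ with probability $1/|\Omega|$, so
\[
|\ans-\bit(f(a))|\lesssim\pi\big(\one[Z(t_*)\ne f(a)(t_*)]\big)\lesssim|\Omega|\Lambda_h\eps .
\]
Since $G^h\le GT$ and $4^h=T^{o(1)}$, we have $|\Omega|\Lambda_h=T^{2+o(1)}$.
\end{pf*}

\begin{prp}[Removing time dependence]\label{prp:lti}
For a family of succinct programs there is a constant $c_0$ with the following property. Fix an integer $c>c_0$, let $N_0$ be large, and put $\eps=N_0^{-c}$. In time $(\log N_0)^{O(1)}$ one can construct $A,B,E,L$ and an affine map $z_0\mapsto\xi$. The matrices have entries in $[-2,2]$ with $O(\log N_0)$ bits, and $A$ is Schur stable. With $b=\eps\one$:
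\begin{enumerate}[(i)]
\item If an exact run from $z_0$ has values in $[0,1]$, then \eqref{eq:mpc} has an infinite trajectory with finite cost, entries in $[-1,1]$, and slack at least $\eps/2$ in every inequality.
\item If $N\ge N_0$, every $\eps$-trajectory yields an $N_0^{c_0}\eps$-run from $z_0$. The values written by its first instruction are entries of $u_0$.
\end{enumerate}
\end{prp}
\begin{pf*}{Proof.}
Let $N_1=N_0^2$, and let all instructions from $N_0$ onward be idle. The binary digits of $i$ are prefix parities of its Gray code, up to complementation. So the schedule can be computed from the Gray code in polylogarithmic size and depth $O(\log N_0)$.

The state is $(z,\mu,\tau,\chi)$. The input consists of $z^+$, the variables of \eqref{eq:fold}, and one variable for each node of the schedule. Let $\hat A,\hat B$ describe the dynamics \eqref{eq:clock} together with $z\mapsto z^+$. The constraints are \eqref{eq:fold}, its bounds, and the following. For a NAND node $g$ with inputs $g',g''$, we impose
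\begin{gather*}
0\le g\le\mu,\quad g\ge\mu-g',\quad g\ge\mu-g'',\\
g\le2\mu-g'-g''.
\end{gather*}
For each $\omega\in\mathcal W$, with output node $g_\omega$, we impose
\[
\omega(z,z^+)\le\mu-g_\omega .
\]
All constraints are homogeneous, and they define $E$ and $L$. Set $\lambda=1-1/(2N_0)$, $A=\lambda\hat A$ and $B=\lambda\hat B$. The eigenvalues of $A$ are $0$ and $\lambda$.

(i): For $i<N_1$, take the exact run, the solution in Lemma~\ref{lem:clock} and the true values of the nodes, all multiplied by $\lambda^i$. An inequality $\omega$ that is not imposed satisfies $\omega(z,z^+)\le1$ by our scaling. Hence $Ex_i+Lu_i\le0$. For $i\ge N_1$, take $u_i=0$. Then
\[
\|x_i\|_\infty\le\lambda^i(i/N_1)^2\le\lambda^{N_1}\le\exp(-N_0/2).
\]
This gives $Ex_i\le(\eps/2)\one$, and the cost is finite.

(ii): Divide $x_i$ and $u_i$ by $\lambda^i$, which is at least $1/2$ for $i\le N_0$. The result satisfies the dynamics $(\hat A,\hat B)$ and the homogeneous constraints to within $O(\eps)$. For $i\le N_0$, the clock is within $O(N_0\eps)$ of $(1,\tau_i,\tau_i^2)$. By Lemma~\ref{lem:clock}, the Gray code is correct to within $N_0^{O(1)}\eps$.

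The error at a node is at most twice the larger error of its inputs, plus $O(N_0\eps)$. The depth is $O(\log N_0)$, so every inequality imposed by instruction $i$ holds within some $\eps'=N_0^{O(1)}\eps$.

Now let $z_{i+1}$ be the $z^+$ part of the rescaled $u_i$, and replace each register by its most recently written value, or its initial value. This changes it by $O(N_0\eps')$ and produces the required run.
\end{pf*}

\begin{thm}[Simulation by MPC]\label{thm:main}
For every $K\ge1$ and $\delta\in(0,1)$ there is a constant $c$ such that the following holds for large $T$. Let $f$ be a list of at most $(\log T)^K$ gates on at most $K\log T$ bits. In time $(\log T)^c$ one can construct $A,B,E,L$, a tolerance $\eps\ge T^{-c}$ and a horizon
\[
N_0\le T^{2+\delta},
\]
and in the same time map any $a$ to an initial state $\xi$. With $b=\eps\one$:
\begin{enumerate}[(i)]
\item $d\le(\log T)^c$, $A$ is Schur stable, and the data lie in $[-2,2]$ and have at most $c\log T$ bits.
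\item Problem \eqref{eq:mpc} has an infinite trajectory with finite cost, entries in $[-1,1]$, and slack at least $\eps/2$.
\item For $N_0\le N\le\infty$, the first entry of $u_0$ in every $\eps$-trajectory is within $1/4$ of $\bit(f^T(a))$.
\end{enumerate}
\end{thm}
\begin{pf*}{Proof.}
Pad $f$ to a length $M$ that is a power of two. Apply Proposition~\ref{prp:program} in regime (A) to $T$ repetitions of $f$, with $TM$ in place of $T$ and $\delta/2$ in place of $\delta$. Then apply Proposition~\ref{prp:lti} with exponent $c_0+3$, listing $\ans$ first. Items (i) and (ii) follow directly, and (iii) follows from Theorem~\ref{thm:stable}.
\end{pf*}

\section{Consequences for MPC Solvers}

\subsection{Infeasibility Detection and the Infinite Horizon}

\begin{thm}[PSPACE-completeness]\label{thm:pspace}
\textsc{Feas} is PSPACE-complete, both for binary and for infinite horizons. Approximating the optimal $u_0$ of \eqref{eq:mpc} to within $1/5$ in the maximum norm is PSPACE-hard on strictly feasible problems. Both hardness statements hold with $A$ Schur stable and $b>0$.
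\end{thm}
\begin{pf*}{Proof.}
For membership, round a feasible trajectory in the unit box to a grid. A mesh of $\eps/(1+D)$, where $D$ is the largest absolute row sum of $[A\ B]$ and $[E\ L]$, gives an $\eps$-trajectory. It therefore suffices to decide whether an $\eps$-trajectory on this grid exists. This asks for a walk of length $N$ in a graph with exponentially many vertices. For $N=\infty$, a walk longer than the number of vertices suffices. The walk can be guessed one step at a time in polynomial space, and Savitch's theorem \cite{Sa} removes the guessing.

For hardness, write one step of a polynomial space machine as a list $f$ of $M$ gates on $n$ bits, with $M$ and $n$ polynomial. Let halting configurations persist, with the answer in the first bit. Apply Theorem~\ref{thm:main} with $K=1$ and $T=2^{n+M}$. The construction takes polynomial time, and the optimal $u_0$ reveals the answer by (iii).

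For \textsc{Feas}, add $\ans=\Pi_{\rm in}(1)$ to the last instruction of Algorithm~\ref{alg:main}. If the machine accepts, the exact run satisfies this equation. If it rejects, Theorem~\ref{thm:stable} and Proposition~\ref{prp:lti}(ii) exclude an $\eps$-trajectory.
\end{pf*}

\begin{rmk}
The matrices in this reduction depend only on the length of the machine's input. Offline computation therefore does not remove the difficulty. If infinite horizon MPC laws could always be approximated to within $1/5$ by Boolean circuits of polynomial size, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{rmk}

\subsection{Solver Scaling}\label{ss:scaling}

Write $\mathcal P$ for an arbitrary fixed polynomial in $d$, $\log N$, $\log(1/\eps)$ and the bit length of the entries of the data.

We say that a method is \emph{of Newton type} if its initialization and each of its iterations take parallel time $\mathcal P$ on $N^{O(1)}\mathcal P$ processors. This allows matrix products, linear solves \cite{Cs}, componentwise arithmetic and square roots at polynomial precision, and the parallel evaluation of trial step lengths. It covers finite precision versions of FBstab and of interior point, active set and splitting methods.

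\begin{thm}[Dependence on the horizon]\label{thm:scaling}
\leavevmode
\begin{enumerate}[(i)]
\item Under \textnormal{(H1)}, no algorithm solves \textsc{Feas} in time $N^{1-\delta}\mathcal P$, for any $\delta>0$.
\item Under \textnormal{(H2)}, no algorithm with $N^{O(1)}\mathcal P$ processors finds an $\eps$-trajectory of every strictly feasible problem \eqref{eq:mpc} in parallel time $N^{1/2-\delta}\mathcal P$, for any $\delta>0$. In particular, no method of Newton type has this iteration bound.
\item Let $b$ be allowed to depend on $i$. Under \textnormal{(H3)}, no such algorithm has parallel time $\mathcal P$, and no method of Newton type has iteration bound $\mathcal P$. This holds even for $A=0$ and $B=I$.
\end{enumerate}
\end{thm}
\begin{pf*}{Proof.}
(i): Given a formula of fixed clause width in $\nu$ variables, take a program of length $N_0=2^\nu$. It has one register $z=1$, which is never written. Instruction $i$ imposes $z\le0$ exactly when the digits of $i$ satisfy the formula. This program is succinct, so Proposition~\ref{prp:lti} reduces unsatisfiability to \textsc{Feas} with $N=2^\nu$ and $\mathcal P=\nu^{O(1)}$.

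(ii): We may assume $\delta<1/2$. Apply the algorithm to the problem of Theorem~\ref{thm:main} with $N=N_0$. For each fixed $K$ we have $\mathcal P=T^{o(1)}$. The number of processors is thus at most $T^{c'}$, with $c'$ independent of $K$. The parallel time is $T^{(2+\delta)(1/2-\delta)+o(1)}\le T^{1-\delta}$. This contradicts (H2).

(iii): Consider a language in SC and an input word. Hardwire the word into the gates that read the input tape, by comparing the head position with each index in turn. The computation becomes a list of $T$ gates on $(\log T)^K$ bits, where $T$ is polynomial in the length of the word. This list can be constructed in NC.

Apply Proposition~\ref{prp:program} in regime (B). Take $N=N_0$, $x_i=z_i$ and $u_i=z_{i+1}$. For $\omega\in\mathcal W$, require $\omega(x_i,u_i)\le\eps$ if instruction $i$ imposes $\omega$, and $\omega(x_i,u_i)\le1+\eps$ otherwise. These data can be computed in NC, $d$ is polylogarithmic, and the exact run has slack $\eps$.

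As at the end of the proof of Proposition~\ref{prp:lti}, an $\eps$-trajectory gives an $O(N\eps)$-run. For $\eps=N^{-5}$, Theorem~\ref{thm:stable} shows that $u_0$ decides membership. Hence $\mathrm{SC}\subseteq\mathrm{NC}$.
\end{pf*}

\begin{rmk}
The exponents in (i) and (ii) match known upper bounds. \textsc{Feas} is decided by minimizing the total violation over the unit box. This is a linear program of treewidth $O(d)$, which the randomized algorithm of \cite{DLY} solves in $N\mathcal P$ arithmetic operations. Path following solves the instances of Theorem~\ref{thm:main} in $\sqrt N\,\mathcal P$ Newton steps \cite{MA}.
\end{rmk}

\section{Conclusions}

Linear inequalities allow a small, stable, time-invariant control problem to carry out a long computation with only a polynomial loss of accuracy. As a result, infinite horizon MPC is PSPACE-hard at finite precision. Under the stated hypotheses, the linear work and the $\sqrt N$ Newton steps of existing algorithms cannot be improved by any power of $N$. The horizon-independent iteration counts observed in practice must then come from properties of the applications.

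These are worst case results. The dimension is a high power of $\log N$, the constraints couple states and inputs, and the time constant of the plant is comparable to the horizon. The number of Newton steps needed at a fixed stage dimension is not settled here.

\end{document}
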